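# LOAD BALANCING DETERMINES THE STOPPING TIME OF BLOCKER–WITNESS ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Representation-conditioned certification asks whether several Bernoulli means lie all above one half, all below it, or on both sides. The central mathematical result of *Certificate Semantics Determines Query Geometry in LLM Evaluation* gives the first-order stopping times of two selectors for this problem, ACTIVEORBIT and the all-group tracker. We give a short, self-contained proof under the same hypotheses. Both selectors eventually query a group whose sample count, weighted by its true divergence from one half, is nearly the smallest in a fixed set. One deterministic inequality then yields the upper and lower bounds for both selectors in both regimes. The only probabilistic limit theorem used is the strong law of large numbers. The argument gives almost-sure convergence under the natural coupling, and a short supplement gives convergence in mean.

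## 1 INTRODUCTION

Anonymous (2027), hereafter *the source paper*, studies how to allocate queries to a language model across groups of prompts. Certifying that all groups favor the same answer requires evidence from each of them. Certifying disagreement requires evidence from only two. The source paper's Proposition 2 shows that ACTIVEORBIT realizes this saving, while a tracker that attends to every unresolved group does not.

We take that proposition as the main theorem. The other two formal results, an optimization formula (Proposition 1) and a union bound (Theorem 1), already have short proofs. We reprove them for completeness.

The only earlier proof of Proposition 2 that we know is in Appendix A.2 of the source paper. It uses five auxiliary lemmas, two kinds of crossing time, a preliminary linear bound on the stopping time, and a good event with seven conditions. It then proves upper and lower bounds in four cases. The hardest case is the all-group tracker on heterogeneous instances, where the eligible groups depend on the confidence level and change as intervals close and reopen.

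This changing set need not be followed. *A resolved group has a larger stopping score than any unresolved group*, and the stopping and allocation scores have the same linear growth. Excluding resolved groups therefore has no first-order effect on the rule "query the least-evidenced group." Our contributions are:

- We **prove all four cases by one argument**, with no crossing times, preliminary stopping bound, coverage event, or Stirling estimate.
- We **strengthen the mode of convergence**. In particular, we obtain the limit of the expected stopping time, which Appendix A.5 of the source paper leaves outside its scope.

The counting step is the last-pull argument used by Locatelli et al. (2016), familiar also from list scheduling (Graham, 1966). Section 5 gives further attribution.

## 2 GROUPED BERNOULLI CERTIFICATION

The model and the algorithms are those of the source paper.

### 2.1 RESPONSE MODEL AND REGIONS

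There are $H\ge2$ groups. Given the past, a query to group $h$ returns a Bernoulli$(p_h)$ observation. The instance $p$ is *robust positive* if all $p_h>1/2$, *robust negative* if all $p_h<1/2$, and *heterogeneous* if it has coordinates on both sides. Put
$$d_h=\mathrm{kl}(p_h,\tfrac12)=p_h\log(2p_h)+(1-p_h)\log(2(1-p_h))\le\log2<1 .$$

We generate observations from a *table* of independent variables $Z_{h,n}\sim\mathrm{Bernoulli}(p_h)$, letting the $n$th query to $h$ return $Z_{h,n}$ (Lattimore & Szepesvári, 2020, §4.6). This preserves the law of a run. In either description, the probability of a finite transcript is the product of the conditional probabilities of its queries and the Bernoulli probabilities of its answers. We use one table for all confidence levels.

Let $N_h(t)$ count the queries to $h$ among the first $t$. The query *issued at time $t$* is query $t+1$. For any quantity $X_{h,n}$, write $X_h(t)=X_{h,N_h(t)}$. Set
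$$S_{h,n}=\sum_{k\le n}Z_{h,k},\qquad \widetilde p_{h,n}=\frac{S_{h,n}+1/2}{n+1}.$$

### 2.2 SEQUENTIAL STOPPING

For $\delta\in(0,1)$, let $b=\log(H/\delta)$. With $S=S_{h,n}$, the Jeffreys mixture and its confidence sequence are
$$Q_{h,n}=\frac{B(S+\frac12,\,n-S+\frac12)}{B(\frac12,\frac12)},\qquad C_{h,n}=\{\theta\in[0,1]:\theta^{S}(1-\theta)^{n-S}\ge e^{-b}Q_{h,n}\}.$$
The likelihood is unimodal and $Q_{h,n}$ is an average of its values. Hence $C_{h,n}$ is an interval, and it contains $S/n$ when $n\ge1$.

Call $h$ *resolved* at time $t$ if $1/2\notin C_h(t)$. In terms of the *stopping score* $G_{h,n}=\log(2^nQ_{h,n})$,
$$h\text{ is resolved at time }t\iff G_h(t)>b. \tag{1}$$
The interval of a resolved group lies on the same side of $1/2$ as its sample mean, and hence as $\widetilde p_h(t)$.

The run stops at the first time $\tau$ when all intervals lie above $1/2$, all lie below it, or one lies above and another below. It then declares the corresponding region. Stopping thus requires at least one resolved group, and it is guaranteed once all groups are resolved. No query budget is imposed.

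## 3 THE CERTIFICATE FIXES THE TARGET CONSTANTS

The characteristic time $T^\star$ (Garivier & Kaufmann, 2016) is defined by
$$\frac1{T^\star}=\max_{w}\inf_{\lambda}\sum_h w_h\,\mathrm{kl}(p_h,\lambda_h),$$
where $w$ ranges over probability vectors and $\lambda$ over the two regions not containing $p$. For heterogeneous $p$, let $d_+^\star=\max_{p_h>1/2}d_h$ and $d_-^\star=\max_{p_h<1/2}d_h$. Groups attaining these maxima are *best witnesses*.

**Proposition A** (Characteristic times; source Proposition 1)**.** *Suppose no $p_h$ equals $1/2$. Then $T^\star=\sum_hd_h^{-1}$ for robust $p$, and $T^\star=(d_+^\star)^{-1}+(d_-^\star)^{-1}$ for heterogeneous $p$. An optimal $w$ is proportional to $d_h^{-1}$ on all groups in the first case, and on one best witness per side in the second.*

Appendix A.1 gives the proof. The result explains the constants below but is not used to derive them.

## 4 BOTH SELECTORS BALANCE LOADS

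### 4.1 ALLOCATION RULES

Let $\Pi_c$ be the projection onto $[\epsilon_c,1-\epsilon_c]$, where $\epsilon_c=10^{-12}$. The *allocation score* and the exploration floor are
$$E_{h,n}=n\,\mathrm{kl}\big(\Pi_c(\widetilde p_{h,n}),\tfrac12\big),\qquad q(t)=\max\{2,\lfloor\sqrt{t/H}\rfloor\}.$$
If some group has $N_h(t)<q(t)$, the query issued at time $t$ is *forced* and goes to such a group. Otherwise it is *ordinary* and minimizes $E_h(t)$ over a candidate set.

- For **ACTIVEORBIT**, every group is a candidate when all $\widetilde p_h(t)$ lie on one side of $1/2$. Otherwise the candidates are a maximizer and a minimizer of $\widetilde p_h(t)$.
- For the **all-group tracker**, the candidates are the currently unresolved groups.

Ties may be broken arbitrarily.

### 4.2 FIRST-ORDER STOPPING TIMES

**Theorem B** (Blocker–witness behavior; source Proposition 2)**.** *Fix $H$ and $p$ with $p_h\in[\epsilon_c,1-\epsilon_c]\setminus\{1/2\}$ for every $h$. If $p$ is heterogeneous, assume that each side has a unique best witness. As $\delta\to0$,*
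$$\frac{\tau_{\mathrm{AO}}}{b}\to\begin{cases}\sum_h d_h^{-1},&p\text{ robust},\\[2pt](d_+^\star)^{-1}+(d_-^\star)^{-1},&p\text{ heterogeneous},\end{cases}\qquad \frac{\tau_{\mathrm{all}}}{b}\to\sum_h d_h^{-1}\quad\text{in either case}.$$
*The limits hold almost surely on the table, and therefore in probability in the conditionally Bernoulli model.*

The full proof is Appendix A.2. Call $d_hN_h(t)$ the *load* of group $h$. Both scores equal the load up to $o(t)$. Each selector keeps the loads nearly equal on a fixed set $W$ and negligible elsewhere. Since the counts sum to $t$, the common load is about $t/\sum_{h\in W}d_h^{-1}$, and the run ends when this is about $b$.

**Corollary C** (Convergence in mean)**.** *The limits in Theorem B also hold in $L^1$. In particular, $\mathbb E[\tau_{\mathrm{AO}}]/\log(1/\delta)\to T^\star$.*

Appendix A.3 proves this extension.

### 4.3 ANYTIME VALIDITY

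**Proposition D** (Correctness; source Theorem 1)**.** *Suppose each group uses a confidence sequence with $\Pr(\exists n:p_h\notin C_{h,n})\le\delta_h$, where $\sum_h\delta_h\le\delta$. For every predictable allocation, a false region is ever declared with probability at most $\delta$.*

The proof is in Appendix A.4. Theorem B does not depend on it.

## 5 RELATED WORK AND POSITIONING

**Threshold geometry.** Kaufmann et al. (2018) found the dense and sparse allocations for testing the lowest mean. Qiao & Tewari (2025) obtained the constants of Proposition A for convex-hull membership. Both papers turn convergence of sampling proportions into an almost-sure upper bound on the stopping time. Their reductions assume sampling that does not depend on $\delta$, so they do not cover the all-group tracker.

**Least-evidence sampling.** Locatelli et al. (2016) analyze the fixed-budget APT rule by comparing indices at an arm's last pull. We borrow that device. Tsopelakos & Fellouris (2023) show that ordering rules keep test statistics close to one another when the hypotheses are simple. Qin & You (2023) prove asymptotic optimality of a related rule for thresholding bandits. These results concern other selectors and stopping rules.

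**Positioning.** The algorithms and the in-probability statement of Theorem B are due to the source paper, which also uses the first-order agreement of the two scores and the eventual stability of the witnesses. Square-root forced exploration appears in Garivier & Kaufmann (2016). The sequential form (2) of the Jeffreys mixture is due to Krichevsky & Trofimov (1981). Our simplification comes from the two-score comparison (5) and from measuring errors against elapsed time, uniformly in $\delta$. The first removes the case analysis. The second removes the need to bound $\tau$ in advance.

## 6 DISCUSSION AND CONCLUSION

To first order, the two selectors differ only in the set on which they balance loads. This explains the all-group tracker's cost on heterogeneous instances: by the time it resolves even one group, it has nearly paid to resolve them all. Like the original result, ours concerns fixed $H$, means different from one half, and vanishing $\delta$.

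## REFERENCES

Anonymous. Certificate semantics determines query geometry in LLM evaluation. Submission to ICLR, 2027.

Aurélien Garivier and Emilie Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, 2016.

Ronald L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

Emilie Kaufmann, Wouter M. Koolen, and Aurélien Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1806.00973.

Raphail E. Krichevsky and Victor K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Andrea Locatelli, Maurilio Gutzeit, and Alexandra Carpentier. An optimal algorithm for the thresholding bandit problem. In *International Conference on Machine Learning*, 2016. arXiv:1605.08671.

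Gang Qiao and Ambuj Tewari. An asymptotically optimal algorithm for the convex hull membership problem. *Transactions on Machine Learning Research*, 2025. arXiv:2302.02033.

Chao Qin and Wei You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

Aristomenis Tsopelakos and Georgios Fellouris. Asymptotically optimal sequential anomaly identification with ordering sampling rules. arXiv:2309.14528, 2023.

## A PROOFS AND SCOPE

### A.1 PROOF OF PROPOSITION A

Partition the groups into blocks: singletons if $p$ is robust, and the two sides of $1/2$ if $p$ is heterogeneous. Every alternative moves some whole block across $1/2$, and moving one block just across gives an alternative. The infimum over $\lambda$ is therefore
$$\gamma=\min_K\sum_{h\in K}w_hd_h,$$
where $K$ ranges over blocks. Put $d_K=\max_{h\in K}d_h$. Block $K$ has weight at least $\gamma/d_K$, so $1\ge\gamma\sum_Kd_K^{-1}$. Equality holds when one maximizer in each block receives weight proportional to $d_K^{-1}$. ∎

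### A.2 PROOF OF THEOREM B

**Conventions.** The function $\mathrm{kl}(x,\frac12)$ increases strictly with $|x-\frac12|$. In a heterogeneous instance, the best witnesses are thus the unique maximizer $i$ and the unique minimizer $j$ of $p_h$. Let $W=\{i,j\}$ for ACTIVEORBIT on a heterogeneous instance, and let $W=\{1,\dots,H\}$ otherwise. Define
$$T=\sum_{h\in W}d_h^{-1},\qquad D=\sum_{h=1}^Hd_h^{-1}\ge\max\{T,1\},\qquad m(t)=\min_{h\in W}d_hN_h(t).$$
We must show that $\tau/b\to T$.

Fix a table on which $S_{h,n}/n\to p_h$ for every $h$. By the strong law, almost every table qualifies. The rest of the proof is deterministic, and statements about a run refer to finite times $t\le\tau$.

**Both scores approximate the load.** Since $\widetilde p_{h,n}\to p_h=\Pi_c(p_h)$, we have $E_{h,n}=nd_h+o(n)$. The identity $B(x+1,y)=\frac{x}{x+y}B(x,y)$ and the symmetry of $B$ give
$$G_{h,n}=\sum_{k=0}^{n-1}\Big[Z_{h,k+1}\log(2\widetilde p_{h,k})+(1-Z_{h,k+1})\log\big(2(1-\widetilde p_{h,k})\big)\Big]. \tag{2}$$
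Replacing $\widetilde p_{h,k}$ by $p_h$ changes the $k$th term by $o(1)$, and the resulting terms have average tending to $d_h$. Thus $G_{h,n}=nd_h+o(n)$ as well. It follows that
$$r(t):=\max_h\max_{n\le t}\max\big\{|E_{h,n}-nd_h|,\ |G_{h,n}-nd_h|\big\} \tag{3}$$
is nondecreasing and $o(t)$.

**Forced queries are few and identify $W$.** Among the first $t$ queries, each forced query to $h$ raises its count from a different value below $q(t)$. So each group receives at most $q(t)$ of them.

If $N_h(t)<q(\lfloor t/2\rfloor)$, then all queries issued at times $\lfloor t/2\rfloor,\dots,t-1$ were forced, which gives $t/2\le Hq(t)$. This fails for all $t\ge t_H$, where $t_H$ depends only on $H$. Hence
$$\min_hN_h(t)\ge q(\lfloor t/2\rfloor)\qquad(t\ge t_H). \tag{4}$$
Since $\widetilde p_{h,n}\to p_h$, there is an integer $t_0\ge1$, the same for all runs on this table, with the following property. At times $t\ge t_0$, each $\widetilde p_h(t)$ lies on the same side of $1/2$ as $p_h$, and in the heterogeneous case $i$ and $j$ are its unique maximizer and minimizer. Put
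$$e(t)=2r(t)+q(t)+t_0 .$$
This function is nondecreasing, is $o(t)$, and **does not depend on $\delta$**.

**Loads stay balanced.** Suppose an ordinary query issued at time $s\ge t_0$ goes to $h$. Then $h\in W$, and every $g\in W$ satisfies
$$E_h(s)\le E_g(s)\qquad\text{or}\qquad G_h(s)\le G_g(s). \tag{5}$$
The first inequality holds whenever $g$ is a candidate. If $g$ is not, then the selector is the all-group tracker, $g$ is resolved, and $h$ is unresolved. In that case (1) gives $G_h(s)\le b<G_g(s)$. Taking $g$ of least load in $W$ and applying (3) to either inequality, we get
$$d_hN_h(s)\le m(s)+2r(s). \tag{6}$$

Now fix any group $h$ and time $t$. If no ordinary query to $h$ was issued during $[t_0,t)$, then $N_h(t)\le t_0+q(t)$. Otherwise let $s$ be the time of the last one. Then $h\in W$, (6) holds, and $N_h(t)\le N_h(s)+1+q(t)$. Because $m$ and $r$ are nondecreasing and $d_h<1$, both cases give the upper bound in
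$$\mathbb I\{h\in W\}\,m(t)\ \le\ d_hN_h(t)\ \le\ \mathbb I\{h\in W\}\,m(t)+e(t). \tag{7}$$
The lower bound is the definition of $m$. Dividing by $d_h$ and summing over $h$ yields
$$T\,m(t)\ \le\ t\ \le\ T\,m(t)+D\,e(t). \tag{8}$$

**The run stops at load $b$.** If $t_0\le t<\tau$, some group in $W$ is unresolved. Otherwise either all groups would be resolved, or $i$ and $j$ would be resolved on opposite sides, and the run would stop. By (1) and (3), $m(t)\le b+r(t)$. Since $Tr(t)+1\le De(t)$, (8) gives
$$t+1\le Tb+2De(t).$$
This also holds trivially for $t<t_0$. As $e(t)=o(t)$, it cannot hold for all $t$. So $\tau$ is finite, and taking $t=\tau-1$ gives $\tau\le Tb+2De(\tau)$.

At time $\tau$, some group $h$ is resolved. By (1), (3) and (7),
$$b<d_hN_h(\tau)+r(\tau)\le m(\tau)+2e(\tau).$$
Multiplying by $T$ and using (8) gives $Tb\le\tau+2De(\tau)$. Therefore, for every $\delta$,
$$\boxed{\ |\tau-Tb|\le 2D\,e(\tau).\ } \tag{9}$$
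As $b\to\infty$, (9) forces $\tau\to\infty$. Dividing by $\tau$ then gives $Tb/\tau\to1$. ∎

### A.3 PROOF OF COROLLARY C

We bound the function $e$ in (9). Fix $0<\varepsilon<1/(10D)$, and let $c$ denote constants depending only on $H$, $p$ and $\varepsilon$. Choose $\eta>0$ so small that:

1. changing each coordinate of $p$ by at most $\eta$ preserves its side of $1/2$ and, in the heterogeneous case, the unique extremes $i,j$;
2. for $|x-p_h|\le\eta$, each of $\mathrm{kl}(\Pi_c(x),\frac12)$, $\log x$, $\log(1-x)$ and $x\log\frac{p_h}{1-p_h}$ is within $\varepsilon$ of its value at $p_h$.

Let $L\ge1$ be the least integer such that $S_{h,n}/n$ and $\widetilde p_{h,n}$ are within $\eta$ of $p_h$ for all $h$ and all $n\ge L$. These two estimates differ by at most $1/(2n)$. Hoeffding's inequality gives $\Pr(|S_{h,n}/n-p_h|>\eta/2)\le2\exp(-n\eta^2/2)$. By a union bound, $L$ has an exponential tail, so $\mathbb E L^2<\infty$.

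By (4), we may take $t_0=\max\{t_H,2HL^2\}$. We also have $|E_{h,n}-nd_h|\le\varepsilon n+L$ for every $n$.

In (2), replacing $\widetilde p_{h,k}$ by $p_h$ costs at most $\varepsilon$ when $k\ge L$. It costs at most $cL$ when $k<L$, because then $\widetilde p_{h,k}\in[\frac1{2L},1-\frac1{2L}]$. After the replacement, the sum equals
$$nd_h+(S_{h,n}-np_h)\log\frac{p_h}{1-p_h},$$
which is within $\varepsilon n+cL$ of $nd_h$. Hence $r(t)\le2\varepsilon t+cL^2$. Since $q(t)\le\varepsilon t+c$, we obtain $e(t)\le5\varepsilon t+cL^2$.

Substituting this into (9) and using $\tau\le Tb+|\tau-Tb|$ gives
$$(1-10D\varepsilon)\,|\tau-Tb|\le10D\varepsilon\,Tb+cL^2 .$$
Take expectations and divide by $b$. Letting $b\to\infty$ and then $\varepsilon\to0$ shows that $\mathbb E|\tau/b-T|\to0$. For ACTIVEORBIT, $T=T^\star$ by Proposition A, and $b/\log(1/\delta)\to1$. ∎

### A.4 PROOF OF PROPOSITION D

This is the source paper's union bound. Whenever a region is declared, it contains the box $\prod_hC_h(t)$. A false declaration therefore implies $p_h\notin C_{h,n}$ for some $h$ and $n$. That event concerns the table alone and has probability at most $\sum_h\delta_h\le\delta$. ∎

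### A.5 SCOPE AND EDGE CASES

**Reopened groups.** The comparison (5) uses a group's status at a single time. Groups may therefore resolve and reopen any number of times.

**Tied witnesses.** Uniqueness is used only to fix ACTIVEORBIT's candidate pair. For the all-group tracker, the proof works with $t_0=1$ and permits ties. We make no claim about ACTIVEORBIT with tied best witnesses, a case the source proposition also excludes.

**Unit of cost.** As in the source proposition, time counts accepted Bernoulli observations in exact arithmetic. Parser abstentions and finite budgets are outside the statement.
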